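# THE LEAST POSSIBLE GAIN FROM BALLOON DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**0. Summary.** For multinormal data, Terrell and Scott found that the advantage of the ideal balloon estimator over the best fixed kernel grows very quickly with the dimension $d$. We determine how much of this advantage is guaranteed. For a nonnegative kernel, let $G$ be the factor by which the fixed kernel's sample must be enlarged to match the asymptotic mean integrated squared error of the ideal balloon estimator. We prove that $G\ge(2/9-o(1))\log d$ for every smooth density whose Hessian is nowhere positive definite. This class includes all mixtures of fewer than $d$ smooth quasi-concave densities. We also construct log-concave densities with $G\le(0.551+o(1))\log d$. The largest efficiency of the fixed kernel over the class is therefore $1-4(\log\log d)/d+O(1/d)$. When the windows are spherical but need not shrink, the same bounds hold for the limiting ratio of exact errors, over all smooth compactly supported densities. The main tool is a dimension-free inequality for nonnegative functions that are nearly superharmonic.

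*Key words and phrases.* Balloon estimators, relative efficiency, least favorable density, superharmonic functions, logarithmic Sobolev inequality.

**1. Introduction.** Given an i.i.d. sample $x_1,\dots,x_n$ from a density $f$ on $\mathbb R^d$, the balloon estimator is

$$\hat f(y)=\frac1{n|H(y)|}\sum_{i=1}^nK\big(H(y)^{-1}(x_i-y)\big),\tag{1.1}$$

where $H(y)$ is a nonsingular matrix and $|H|$ is its absolute determinant. A constant $H$ gives the fixed kernel estimator. We take $K$ to be a bounded, compactly supported, spherically symmetric probability density with identity covariance.

Terrell and Scott (1992) compared the best varying window with the best constant one. On the line, the fixed kernel is 91.5% efficient for normal data. In several variables they observed that a suitable window shape removes the leading bias wherever $f$ is saddle-shaped. As a result, the efficiency for normal data falls to 45.46% at $d=2$ and to 5.70% at $d=6$.

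Hazelton (1998) and Sain and Scott (2002) identified a second source of improvement: where $f$ is convex, a window that does not shrink can be exactly unbiased. Sain (2002) studied locally adaptive estimators in several variables. Devroye and Lugosi (2000) showed, for $L_1$ error on the line, that no data-based window comes within a constant factor of the ideal one for all densities.

These results do not say whether the large multivariate gain belongs to the method or to the normal density. The only bound we know that is uniform in $f$ is that the efficiency is at most one. We show that the guaranteed gain in sample size does tend to infinity with the dimension, but only like $\log d$.

Our criteria are the mean squared error (MSE), its integral (MISE), and their leading terms (AMSE and AMISE). All windows are ideal, that is, chosen with knowledge of $f$. The sample size tends to infinity first, and the dimension afterwards.

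Section 2 defines the gain and shows that shrinking spherical windows guarantee none. Section 3 gives the inequality behind our lower bounds. Section 4 treats Terrell and Scott's windows of variable shape and presents the unfavorable densities. Section 5 treats spherical windows of unrestricted size. The longer proofs are in the Appendix.

**2. Efficiency and Gain.** Let $\mathcal F_d$ be the set of $C^2$ densities in the Sobolev space $W^{2,2}(\mathbb R^d)$. Write $S_y$ for the Hessian of $f$ at $y$, $V_d$ for the volume of the unit ball, and

$$\theta=\frac4{d+4},\qquad\text{so that}\qquad\frac{1-\theta}\theta=\frac d4 .$$

Put $H=hA$ with $|A|=1$, and $M=AA^{\mathrm T}$. Then

$$\mathrm{AMSE}(y)=\frac{f(y)\int K^2}{nh^d}+\frac{h^4}4\operatorname{tr}^2(MS_y).$$

For $a,b\ge0$,

$$\inf_{h>0}\Big\{\frac{a\int K^2}{nh^d}+\frac{bh^4}4\Big\}=c_K\,n^{-\theta}a^\theta b^{1-\theta},\tag{2.1}$$

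where $c_K>0$ depends only on $K$ and $d$.

Let $g(y)$ be the infimum of $|\operatorname{tr}(MS_y)|$ over positive definite $M$ of determinant one. By Section 5 of Terrell and Scott (1992), $g(y)=d\,|S_y|^{1/d}$ if $S_y$ is positive or negative definite, and $g(y)=0$ otherwise. The balloon estimator minimizes before integrating over $y$, and the fixed kernel minimizes afterwards. The ratio of the two optimal AMISEs is thus

$$\operatorname{eff}(f)=\frac{\int f^\theta g^{2-2\theta}}{\big[\inf_M\int\operatorname{tr}^2(MS_y)\,dy\big]^{1-\theta}}.\tag{2.2}$$

This is the quantity in their Table 2. It is at most one by Hölder's inequality.

**Definition 1.** *The* gain *at $f$ is $G(f)=\operatorname{eff}(f)^{-1/\theta}$.*

A fixed kernel needs $G(f)\,n$ observations to match the AMISE of the balloon estimator with $n$.

**Example.** For the standard normal density, $g$ vanishes outside the unit ball. The numerator of (2.2) is $V_de^{O(d)}$ and the denominator is $e^{O(d)}$. Hence

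$$\log G=\big(\tfrac18+o(1)\big)\,d^2\log d .$$

If both estimators are confined to $M=I$, no gain is guaranteed in any dimension.

**Proposition 1.** *For each $d$, the supremum of*

$$\frac{\int f^\theta|\Delta f|^{2-2\theta}}{[\int(\Delta f)^2]^{1-\theta}}\tag{2.3}$$

*over spherically symmetric, radially decreasing $f\in\mathcal F_d$ is one.*

*Proof.* Let $f_0$ be the standard normal density. Let $\zeta$ be smooth and radial, with compact support not containing the origin, and let $\Omega$ be smooth with period one. Set

$$F_j(y)=f_0(y)+\lambda j^{-2}\zeta(y)\,\Omega(j\|y\|).$$

As $j\to\infty$, $F_j\to f_0$ in $C^1$. So $F_j$ is eventually positive and radially decreasing, and $\int F_j\to1$. On the support of $\zeta$,

$$\Delta F_j=\Delta f_0+\lambda\zeta\,\Omega''(j\|y\|)+O(1/j).$$

Let $j\to\infty$ and then $\lambda\to\infty$. The ratio (2.3) for $F_j/\int F_j$ tends to

$$\frac{\int f_0^\theta|\zeta|^{2-2\theta}}{[\int\zeta^2]^{1-\theta}}\cdot\frac{\int_0^1|\Omega''|^{2-2\theta}}{[\int_0^1(\Omega'')^2]^{1-\theta}}.$$

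Both factors approach one as $\zeta$ approaches $\sqrt{f_0}$ and $\Omega''$ approaches a symmetric square wave in $L^2$. ∎

**3. Nearly Superharmonic Densities.** Split the Laplacian by sign:

$$u=\max(-\Delta f,0),\qquad v=\max(\Delta f,0).$$

The densities of Proposition 1 have $u$ and $v$ of equal size. The estimators of Sections 4 and 5 pay only for $u$, while the fixed kernel pays for both. A density favorable to the fixed kernel must then have $v$ very small. For Hölder's inequality to be nearly sharp, it must also have $u^2$ nearly proportional to $f$. These two requirements conflict, by an amount that does not depend on the dimension.

**Theorem 1.** *There are absolute constants $L_0$ and $C$ with the following property. Let $d\ge1$ and $L\ge L_0$. Let $f\ge0$ belong to $L^1\cap W^{2,2}(\mathbb R^d)$, and suppose that $\int v^2<e^{-L}\int u^2$. Then*

$$\Big(\int u\sqrt f\Big)^2\le\frac9{2L}\Big(1+C\,\frac{\log L}L\Big)\int f\int u^2 .\tag{3.1}$$

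The proof is in the Appendix. It is motivated by viewing $f$ as the occupation density of Brownian particles released with density $u$ and stopped with density $v$, as in Rost (1971). The hypothesis says that the particles are greatly diluted before they stop. The logarithmic Sobolev inequality limits the speed of dilution, so the occupation time $\int f$ must be large.

Define the one-sided version of (2.3),

$$\rho(f)=\frac{\int f^\theta u^{2-2\theta}}{[\int(\Delta f)^2]^{1-\theta}} .$$

**Proposition 2.** *There are an absolute constant $c>1$ and numbers $a_d\ge c$, with $a_d=(2/9-o(1))\log d$, such that $\rho(f)\le a_d^{-\theta}$ for all $d\ge1$ and all $f\in\mathcal F_d$.*

*Proof.* We may assume that $N=\int u^2>0$. Put

$$\delta=\frac1N\int v^2,\qquad q=\frac1N\Big(\int u\sqrt f\Big)^2\le1 .$$

If $d\ge4$, then $\theta\le1/2$. Jensen's inequality for the probability density $u^2/N$ gives $\int f^\theta u^{2-2\theta}\le N^{1-\theta}q^\theta$, so

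$$\rho(f)^{1/\theta}\le q\,(1+\delta)^{-d/4}.\tag{3.2}$$

If $d<4$, apply Hölder's inequality to $f^\theta u^{2-2\theta}=(u\sqrt f)^{2-2\theta}f^{2\theta-1}$. This gives $\rho(f)^{1/\theta}\le[q/(1+\delta)]^{d/4}$.

In both cases $\rho(f)^{1/\theta}\le[q/(1+\delta)]^{1/4}$. By Theorem 1 there is an absolute $\delta_0>0$ such that $q\le1/2$ whenever $\delta<\delta_0$. We may therefore take $c=\min(2,1+\delta_0)^{1/4}$.

Now let $d$ be large. If $\delta\ge(\log d)/d$, the right side of (3.2) is at most $d^{-1/8}$. Otherwise Theorem 1 applies with $L=\log d-\log\log d$ and gives $q\le(9/2+o(1))/\log d$, uniformly in $f$. ∎

**4. Balloons of Variable Shape.**

4.1. *The Guaranteed Gain.* For $d\ge2$, let $\mathcal U_d$ consist of those $f\in\mathcal F_d$ whose Hessian is nowhere positive definite.

This class contains every mixture of fewer than $d$ quasi-concave members of $\mathcal F_d$, where quasi-concave means that the upper level sets are convex. To see this, fix $y$ and choose a direction orthogonal to the gradients of all the components at $y$. A quasi-concave function has no strict local minimum along a line. So every component has a nonpositive second derivative at $y$ in that direction.

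Set

$$\kappa=\exp\Big\{-\int_0^\infty e^{-x}\log(1+x)\,dx\Big\}=0.5508\ldots$$

**Theorem 2.** *For every $d\ge2$ and $f\in\mathcal U_d$, we have $G(f)\ge a_d\ge c>1$. As $d\to\infty$,*

$$\Big(\frac29-o(1)\Big)\log d\ \le\ \inf_{f\in\mathcal U_d}G(f)\ \le\ (\kappa+o(1))\log d ,\tag{4.1}$$

*and consequently*

$$\sup_{f\in\mathcal U_d}\operatorname{eff}(f)=1-\frac{4\log\log d}d+O\Big(\frac1d\Big).\tag{4.2}$$

*Both (4.1) and (4.2) remain true if $f$ is further restricted to be spherically symmetric, log-concave, infinitely differentiable and compactly supported.*

The upper bound in (4.1) comes from the Newtonian potential of a uniform ball. Inside the ball its Hessian is a multiple of the identity, so reshaping the window is useless. Outside it is harmonic, so a round window already cancels the leading bias. The potential is not integrable, and cutting off its tail gently enough costs a factor $\log d$.

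**Proposition 3.** *For each $d\ge3$ there are a spherically symmetric, log-concave, compactly supported $C^\infty$ density $f_d$ and an open ball $B$ with the following properties.*

(a) *On $B$, the Hessian of $f_d$ is a constant negative multiple of $I$.*

(b) *Some smooth bounded superharmonic function is at least $f_d$ everywhere and equals $f_d$ on $B$.*

(c) *The number*

$$\rho_d=\frac{\int_Bf_d^\theta\,|\Delta f_d|^{2-2\theta}}{[\int(\Delta f_d)^2]^{1-\theta}}$$

*satisfies $\rho_d^{-1/\theta}\le(\kappa+o(1))\log d$.*

The construction is in the Appendix.

*Proof of Theorem 2.* Let $f\in\mathcal U_d$. Fix a positive definite $M$ of determinant one, and put $A=M^{1/2}$ and $\tilde f(z)=f(Az)$. Then $\tilde f\in\mathcal F_d$ and $\Delta\tilde f(z)=\operatorname{tr}(MS_{Az})$.

Since $g$ vanishes unless the Hessian is negative definite, $g(Az)\le\max(-\Delta\tilde f(z),0)$. Proposition 2 applied to $\tilde f$ gives

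$$\int f^\theta g^{2-2\theta}\le a_d^{-\theta}\Big[\int\operatorname{tr}^2(MS_y)\,dy\Big]^{1-\theta}.$$

Taking the infimum over $M$ yields $G(f)\ge a_d$.

For $f_d$, property (a) gives $g=|\Delta f_d|$ on $B$. Choosing $M=I$ in the denominator of (2.2) shows that $\operatorname{eff}(f_d)\ge\rho_d$. This proves (4.1). Finally, $\sup\operatorname{eff}=\exp\{-\theta(\log\log d+O(1))\}$, which is (4.2). ∎

4.2. *An Example in Low Dimensions.* The contrast with the normal density is already visible for small $d$. Let $r=\|y\|$ and $R=d^{1/d}$. Let $F$ be the radial $C^1$ function that vanishes for $r\ge R$ and satisfies

$$\Delta F=-1_{\{r<1\}}+d^{-1}1_{\{r<R\}}.$$

The geometry is that of the coated sphere of Hashin and Shtrikman (1962). The function $F$ is radially decreasing. On the unit ball it equals $a+b(1-r^2)$, where

$$a=\frac1d\int_1^R\Big(r^{1-d}-\frac rd\Big)dr,\qquad b=\frac{d-1}{2d^2}.$$

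We have $\int(\Delta F)^2=V_d(1-1/d)$ and $\int F=(2d)^{-1}\int r^2\Delta F=V_dm_0$, where $m_0=(R^2-1)/(2d+4)$. The averages of $F$ and $F^2$ over the unit ball are

$$m_1=a+\frac{2b}{d+2},\qquad m_2=a^2+\frac{4ab}{d+2}+\frac{8b^2}{(d+2)(d+4)} .$$

By Hölder's inequality, the average of $F^\theta$ exceeds $m_1^{2-\theta}m_2^{\theta-1}$. Hence

$$G\Big(F\Big/\!\int F\Big)<\frac{m_0}{m_1}\Big[\frac{d\,m_2}{(d-1)\,m_1^2}\Big]^{d/4}.\tag{4.3}$$

The inequality survives convolution with a sufficiently narrow standard mollifier, which puts the density in $\mathcal U_d$.

**Table 1.**

| Dimension | Efficiency, normal | Gain, normal | Efficiency, example | Gain, example |
|:-:|:-:|:-:|:-:|:-:|
| 2 | 45.46% | 3.3 | > 70% | < 1.7 |
| 3 | 30.21% | 8.1 | > 70% | < 1.9 |
| 4 | 18.59% | 29 | > 70% | < 2.0 |
| 5 | 10.64% | 155 | > 70% | < 2.2 |
| 6 | 5.70% | 1290 | > 70% | < 2.4 |

Table 1. The best fixed kernel against the ideal balloon estimator. The normal efficiencies are from Terrell and Scott (1992), and the last two columns evaluate (4.3).

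**5. Balloons of Unrestricted Size.** Formula (2.2) charges the balloon estimator for points of convexity, although an unbiased window exists there. If we compare exact errors, no shape restriction on $f$ is needed.

Let $\mathrm{MSE}_n(y,h)$ be the exact mean squared error of (1.1) with $H(y)=hI$. Define

$$\operatorname{eff}^*(f)=\limsup_{n\to\infty}\frac{\int\inf_{h>0}\mathrm{MSE}_n(y,h)\,dy}{\inf_{h>0}\int\mathrm{MSE}_n(y,h)\,dy},\qquad G^*(f)=\operatorname{eff}^*(f)^{-1/\theta}.$$

**Theorem 3.** *For every $d\ge1$ and every compactly supported $C^2$ density $f$, we have $G^*(f)\ge a_d\ge c>1$. The densities of Proposition 3 satisfy $G^*(f_d)\le(\kappa+o(1))\log d$. Thus (4.1) and (4.2) hold for $G^*$ and $\operatorname{eff}^*$, with the extrema taken over all compactly supported $C^2$ densities.*

This is proved in the Appendix. A linear change of variables gives the same guarantee when both estimators use any prescribed shape $A$. In particular, $A$ may be the shape that is asymptotically best for the fixed kernel.

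**6. Discussion.** Three kinds of balloon can now be compared.

- Shrinking round windows guarantee no gain.
- Shrinking windows of variable shape guarantee a gain of order $\log d$ on $\mathcal U_d$, and no more.
- Round windows of unrestricted size guarantee a gain of order $\log d$ for all smooth compactly supported densities, and no more.

The enormous gain at the normal density is therefore not a consequence of smoothness, symmetry or log-concavity.

The lower bound is asymptotic in $d$ and is numerically weak in practical dimensions. We have not closed the gap between the constants $2/9$ and $\kappa$. We do not know whether Theorem 2 holds on all of $\mathcal F_d$. Our examples also place no limit on windows that are both large and elongated.

Since the windows are ideal, the lower bounds promise nothing about data-based choices. The examples show that even complete knowledge of the local curvature can be worth little.

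## APPENDIX

Let $P_s$ denote convolution with the $N(0,2sI)$ density, so that $\partial_sP_s=\Delta P_s$. We use two classical results whose constants do not depend on $d$.

(I) *The maximal ergodic theorem* (Dunford and Schwartz, 1958, Section VIII.7). For $v\ge0$, the function $v^*=\sup_{s>0}s^{-1}\int_0^sP_rv\,dr$ satisfies $\|v^*\|_2\le3\|v\|_2$.

(II) *The logarithmic Sobolev inequality* (Gross, 1975). For bounded Lipschitz $\phi$, at every point,

$$P_s(\phi^2\log\phi^2)-P_s(\phi^2)\log P_s(\phi^2)\le4s\,P_s(\|\nabla\phi\|^2).$$

By Jensen's inequality, the left side in (II) is at least $-P_s(\phi^2)\log P_s1_{\{\phi\ne0\}}$. Therefore

$$P_s1_{\{\phi\ne0\}}(y)\le e^{-\ell}\quad\text{implies}\quad\ell\,P_s(\phi^2)(y)\le4s\,P_s(\|\nabla\phi\|^2)(y).\tag{A.1}$$

**Proof of Theorem 1.** By truncation and mollification, $f$ is a limit in $L^1\cap W^{2,2}$ of nonnegative $C_c^\infty$ functions. Along such a sequence, $\sqrt f$, $u$ and $v$ converge in $L^2$. So we may assume $f\in C_c^\infty$.

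The statement is unchanged when $f(x)$ is replaced by $af(bx)$. So we may also assume $\int f=\int u^2=1$. Write

$$\delta=e^{-L},\qquad Q=\int u\sqrt f\le1,\qquad\ell=L-\log(4L^{14}),$$

and take $L_0$ so large that $\ell\ge L/2$. By (I), $\|v^*\|_2\le3\sqrt\delta$.

*Step 1. Two preliminary bounds.* Since $P_sf-f=\int_0^sP_r(v-u)\,dr$,

$$P_sf+\int_0^sP_ru\,dr=f+\int_0^sP_rv\,dr\le f+sv^*.\tag{A.2}$$

For $\eta>0$, integration by parts gives

$$\int\frac{\|\nabla f\|^2}{2\sqrt{f+\eta}}=\int\big(\sqrt{f+\eta}-\sqrt\eta\big)(u-v)\le Q .$$

Letting $\eta\downarrow0$,

$$4\int_{\{f>0\}}\|\nabla f^{3/4}\|^2=\frac94\int_{\{f>0\}}\frac{\|\nabla f\|^2}{\sqrt f}\le\frac92\,Q.\tag{A.3}$$

*Step 2. A distribution of dilution times.* We construct a smooth version of a last-exit distribution (compare Chung, 1973). For $s>0$, put

$$W_s=\int_0^\infty\frac{P_rv}{(s+r)^2}\,dr,\qquad Z_s=\frac1{L^6\delta}\Big(\frac f{s^2}+W_s\Big).$$

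The function $v$ is bounded and Lipschitz, so the second derivatives of $P_rv$ are $O(r^{-1/2})$. Hence $Z$ is $C^1$ in $s$ and $C^2$ in space. It and these derivatives are bounded for $s$ bounded away from zero.

Integration by parts in $r$ gives $(\partial_s+\Delta)W_s=-v/s^2$. Consequently

$$(\partial_s+\Delta)Z_s=-\frac1{L^6\delta}\Big(\frac u{s^2}+\frac{2f}{s^3}\Big)\le0 .$$

We also have

$$\frac1{4s^2}\int_0^sP_rv\,dr\ \le\ W_s\ \le\ v^*\int_0^\infty\frac{2r\,dr}{(s+r)^3}=\frac{v^*}s .$$

The first inequality restricts the integral to $r\le s$, and the second is another integration by parts. Together with (A.2), these give

$$\frac{P_sf}{4s^2}\ \le\ L^6\delta\,Z_s\ \le\ \frac{f+sv^*}{s^2}.\tag{A.4}$$

Let $\Theta(z)=1-(1-z)_+^3$ for $z\ge0$. This function is $C^2$, concave and nondecreasing. It equals one for $z\ge1$ and is at most $3z$. Define

$$\chi_s=-(\partial_s+\Delta)\Theta(Z_s)=-\Theta'(Z_s)(\partial_s+\Delta)Z_s-\Theta''(Z_s)\|\nabla Z_s\|^2 .$$

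Then $\chi_s\ge0$, and $\chi_s=0$ wherever $Z_s\ge1$. Put

$$\Phi_s=P_s[\Theta(Z_s)],\qquad\omega_s=P_s\chi_s=-\partial_s\Phi_s .$$

As $s\to\infty$, $Z_s\to0$ uniformly, so $\Phi_s\to0$. If $f(x)>0$, then $\Theta(Z_s)=1$ on a fixed neighborhood of $x$ for all small $s$, so $\Phi_s(x)\to1$ as $s\to0$. For each such $x$, therefore, $s\mapsto\omega_s(x)$ is a probability density on $(0,\infty)$ with survival function $\Phi_s(x)$.

For a nonnegative function $\psi(x,s)$, write

$$\langle\psi\rangle=\int_{\{f>0\}}\int_0^\infty\psi(x,s)\,\omega_s(x)\,ds\,dx ,$$

and define the truncated time $\tau(x,s)=\min\{s,\,L^3\sqrt{f(x)}\}$.

*Step 3. The time is not too short.* Let

$$\phi_s=\big(f^{3/4}-(s/L^4)^{3/2}\big)_+ .$$

This is a bounded Lipschitz function, and it is nonzero only where $f>s^2/L^8$. If $\chi_s(y)>0$, then $Z_s(y)<1$. Markov's inequality and (A.4) then give

$$P_s1_{\{\phi_s\ne0\}}(y)\le\frac{L^8P_sf(y)}{s^2}\le4L^{14}\delta=e^{-\ell}.$$

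So (A.1) applies to $\phi_s$ at $y$. Multiply it by $\chi_s(y)/s$, integrate over $y$ and $s$, and use the symmetry of $P_s$. Since $\|\nabla\phi_s\|\le\|\nabla f^{3/4}\|1_{\{f>0\}}$ almost everywhere, (A.3) yields

$$\ell\,\langle\phi_s^2/s\rangle\le4\,\langle\|\nabla\phi_s\|^2\rangle\le\frac92\,Q .$$

If $s\le L^3\sqrt f$, then $\tau=s$ and $\phi_s\ge(1-1/L)f^{3/4}$. Otherwise $f^{3/2}/\tau=f/L^3$. Hence

$$\langle f^{3/2}/\tau\rangle\le\frac{9Q}{2\ell(1-1/L)^2}+\frac1{L^3}.\tag{A.5}$$

*Step 4. The time is not too long.* Put

$$T=\frac{\sqrt f}{L\sqrt\delta}+\frac{v^*}{L^2\delta}.$$

If $s\ge T(y)$, then $f(y)+sv^*(y)\le L^2\delta s^2$, so $Z_s(y)\le L^{-4}$ by (A.4). Thus

$$\Theta(Z_s)\le1_{\{T>s\}}+3L^{-4}.$$

Using the symmetry of $P_s$ and then (A.2),

$$\begin{aligned}\langle u\tau\rangle&=\int u(x)\int_0^{L^3\sqrt{f(x)}}\Phi_s(x)\,ds\,dx\\&\le\int\!\!\int_0^{T(y)}P_su(y)\,ds\,dy+\frac{3Q}L\\&\le1+\int Tv^*+\frac3L .\end{aligned}$$

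By the Cauchy–Schwarz inequality, $\int Tv^*\le3/L+9/L^2$. Therefore

$$\langle u\tau\rangle\le(1+3/L)^2.\tag{A.6}$$

*Step 5. Conclusion.* We have $Q=\langle u\sqrt f\rangle$, $\langle u^2\rangle\le1$, and

$$u\sqrt f=(f^{3/2}/\tau)^{1/3}(u\tau)^{1/3}(u^2)^{1/3}.$$

Hölder's inequality, with (A.5) and (A.6), gives

$$Q^3\le\Big(1+\frac3L\Big)^2\Big[\frac{9Q}{2\ell(1-1/L)^2}+\frac1{L^3}\Big].$$

If $Q<1/L$, then (3.1) is immediate. Otherwise $L^{-3}\le QL^{-2}$. Dividing by $Q$ and using $\ell=L-O(\log L)$ gives (3.1). ∎

**Proof of Proposition 3.** Put $k=d-2$, $r=\|y\|$, $t=k(r-1)$ and $t_0=\log(d\log d)$. Define

$$F(y)=\begin{cases}1+\tfrac k2(1-r^2),&r\le1,\\[2pt] e^{-t},&0\le t\le t_0,\\[2pt] e^{-t}\,[1-(t-t_0)^2]^2,&t_0\le t\le t_0+1,\\[2pt] 0,&t\ge t_0+1.\end{cases}$$

Values and first derivatives match at the joins, so $F$ has a Lipschitz gradient. Each piece of the radial profile is nonincreasing and log-concave. Hence the whole profile is, and $F$ is log-concave.

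The Laplacian is as follows.

- On the unit ball, the Hessian is $-kI$ and $\Delta F=-dk$.
- For $0<t<t_0$, $\Delta F=k^2e^{-t}(t-1)/(k+t)$, so $|\Delta F|\le k|t-1|e^{-t}$.
- For $t_0<t<t_0+1$, $|\Delta F|\le C_1dk\,e^{-t_0}$, with $C_1$ absolute.

On $0\le t\le t_0+1$, the volume element divided by $V_d$ is

$$\frac dk\Big(1+\frac tk\Big)^{k+1}dt\le(1+o(1))\,e^t\,dt,$$

uniformly in $t$. The average of $F$ over the unit ball is $1+k/(d+2)\le2$. It follows that

$$\frac1{V_d}\int F\le2+(1+o(1))(t_0+1)=(1+o(1))\log d$$

and

$$\frac1{V_d}\int(\Delta F)^2=d^2k^2\big[1+O(d^{-2}+e^{-t_0})\big]=d^2k^2\,[1+o(1/d)].$$

Let $Y$ be uniform on the unit ball. Let $\tilde\rho_d$ be the ratio in (c), computed for the density $F/\int F$ and the unit ball. The last two displays and Jensen's inequality give

$$\tilde\rho_d^{\,1/\theta}\ge\frac{[\mathrm E\,F(Y)^\theta]^{1/\theta}}{(1+o(1))\log d}\,[1+o(1/d)]^{-d/4}\ge\frac{\exp\{\mathrm E\log F(Y)\}}{(1+o(1))\log d}.$$

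We may write $\|Y\|=e^{-X/d}$ with $X$ standard exponential. Then $F(Y)=1+\frac k2(1-e^{-2X/d})\to1+X$. By Fatou's lemma,

$$\liminf_{d\to\infty}\mathrm E\log F(Y)\ge\mathrm E\log(1+X)=-\log\kappa .$$

So $\tilde\rho_d$ satisfies the bound in (c).

Let $U=F$ on the unit ball and $U=r^{-k}$ outside it. Then $U$ is bounded and $C^1$, with $\Delta U=-dk\,1_{\{r<1\}}$, so it is superharmonic. Also $U\ge F$, because $\log r\le r-1$.

Finally, convolve $F$ and $U$ with the probability density proportional to $\exp\{-1/(1-\|y/\varepsilon\|^2)\}$ on $\|y\|<\varepsilon$, and divide both by $\int F$. Call the first result $f_d$, and let $B=\{\|y\|<1-\varepsilon\}$. Convolutions of log-concave functions are log-concave (Prékopa, 1973), so $f_d$ is log-concave. Properties (a) and (b) hold on $B$ by construction.

As $\varepsilon\to0$, the convolution of $F$ converges to $F$ uniformly and in $W^{2,2}$, so $\rho_d\to\tilde\rho_d$. Choosing $\varepsilon$ small enough for each $d$ gives (c). ∎

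**Proof of Theorem 3.** Write $K_h=h^{-d}K(\cdot/h)$ and $b_h=K_h*f-f$. Then

$$\mathrm{MSE}_n(y,h)=\frac{(K_h^2*f)(y)-(K_h*f)(y)^2}n+b_h(y)^2 .$$

*The fixed kernel.* The integrated variance is $(nh^d)^{-1}\int K^2+O(1/n)$, uniformly in $h$. As $h\to0$, $\int b_h^2\sim\frac14h^4\int(\Delta f)^2$.

The function $h\mapsto\int b_h^2$ is continuous and tends to $\int f^2$ as $h\to\infty$. It is positive by Plancherel's theorem, because the Fourier transform of $K$ has modulus less than one away from the origin. So it is bounded away from zero on each interval $[h_0,\infty)$ with $h_0>0$. Nearly optimal windows therefore shrink, and (2.1) gives

$$n^\theta\inf_h\int\mathrm{MSE}_n(y,h)\,dy\to c_K\Big[\int(\Delta f)^2\Big]^{1-\theta}.\tag{A.7}$$

*The balloon estimator.* Let $D_n(y)=n^\theta\inf_h\mathrm{MSE}_n(y,h)$. The choice $h=n^{-1/(d+4)}$ bounds $D_n$ uniformly in $y$ and $n$. There are three cases.

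Case 1: $f(y)=0$. Letting $h\to\infty$ shows that $D_n(y)=0$.

Case 2: $f(y)>0$ and $\Delta f(y)>0$. Here we use the zero-bias argument of Hazelton (1998) and Sain and Scott (2002). The bias $b_h(y)$ is continuous in $h$, positive for small $h$, and tends to $-f(y)$ as $h\to\infty$. It therefore vanishes at some $h$ that does not depend on $n$. That window has MSE $O(1/n)$, so $D_n(y)\to0$.

Case 3: $f(y)>0$ and $\Delta f(y)\le0$. Taking $h$ to be a constant multiple of $n^{-1/(d+4)}$ and optimizing the constant gives

$$\limsup_nD_n(y)\le c_Kf(y)^\theta u(y)^{2-2\theta}.$$

The functions $D_n$ are uniformly bounded and vanish off a compact set. The reverse Fatou lemma and (A.7) thus give $\operatorname{eff}^*(f)\le\rho(f)$. By Proposition 2, $G^*(f)\ge a_d$.

*The example.* Let $f=f_d$ and $y\in B$, and let $U$ be the majorant in Proposition 3(b). Then

$$b_h(y)\le(K_h*U)(y)-U(y).$$

The right side is nonincreasing in $h$, because $K$ is spherically symmetric and the spherical means of a superharmonic function are nonincreasing. It is negative for small $h$ by property (a). Hence $|b_h(y)|$ is bounded away from zero on each $[h_0,\infty)$, and nearly optimal windows at $y$ must shrink.

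For shrinking windows, the MSE is $1+o(1)$ times the AMSE. So

$$D_n(y)\to c_Kf_d(y)^\theta|\Delta f_d(y)|^{2-2\theta}\qquad(y\in B).$$

Fatou's lemma and (A.7) give $\operatorname{eff}^*(f_d)\ge\rho_d$, and Proposition 3(c) completes the proof. ∎
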